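# When Does Optimistic Least-Squares Value Iteration Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clipped, optimistic least-squares Bellman operator of Vial, Parulekar, Shakkottai and Srikant for linear stochastic shortest path, and ask for which bonus multipliers its iterates converge. Without any coverage assumption, they converge geometrically to a unique fixed point for every multiplier outside $\tilde O(d)$ intervals, each about as long as the confidence radius. These intervals cannot be removed, and they can lie far above that radius. For multipliers prescribed in advance, the threshold for termination after $t$ samples is $t^{1/4}$, up to a logarithmic factor. Below it, the iteration almost surely hangs on one nine-state instance.

## 1 Introduction

Optimistic algorithms with linear function approximation (LFA) usually plan by repeating three steps: regress, subtract $\alpha$ times an elliptical bonus, and clip. With a finite horizon, these steps are repeated a fixed number of times. A stationary policy instead calls for a fixed point. This is a difficulty, because regression weights have both signs and the resulting operator $\hat G$ need not be monotone or contractive.

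Vial, Parulekar, Shakkottai and Srikant (2021), henceforth VPSS, iterate $\hat G$ regardless, in the stochastic shortest path (SSP) setting. One can ask two things of this iteration:

- *Convergence:* the iterates approach an exact fixed point.
- *Termination:* two successive iterates are eventually close enough for the regret analysis.

VPSS prove termination when $\alpha$ grows like $t^{1/3}$ in the sample size, or like $t^{1/4}$ if all policies are proper. They prove convergence only for orthogonal features. Optimism alone requires just $\alpha\ge\varepsilon$, where the confidence radius $\varepsilon$ is logarithmic in $t$.

We fix the data and treat $\alpha$ as the variable. *What does the set of multipliers for which the iteration fails look like?* One might expect an initial segment, so that a large enough bonus is safe. In fact, failure is confined to a few short windows, and these can occur at very large $\alpha$.

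**Contributions:** All results concern the unmodified operator of VPSS.

- *Convergence:* In Section 3, we prove global geometric convergence for all $\alpha$ outside $O(d\log(dt))$ intervals of length $O(\varepsilon)$ (Theorem 1). If all policies are proper, it holds for every $\alpha$ above a level logarithmic in $t$ (Theorem 2).
- *Termination:* In Section 4, we show that the iteration always terminates once $\alpha$ is of order $t^{1/4}$, up to logarithms (Theorem 3). Every prescribed schedule $\alpha_t=o(t^{1/4})$ can be made to hang almost surely, on data that the learner collects itself (Theorem 4).
- *Regret:* Section 5 derives the following rates in the number $K$ of episodes. All use stationary policies and polynomial computation.

| Setting | VPSS | Here |
|---|---|---|
| General SSP, prescribed $\alpha_t$ | $K^{5/6}$ | $K^{3/4}$ |
| All policies proper, prescribed $\alpha_t$ | $K^{3/4}$ | $\sqrt K$ |
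| General SSP, trying $\tilde O(d)$ values of $\alpha_t$ | – | $\sqrt K$ |

- *Extensions:* In Section 6, we show that the usual discounted version of the iteration converges for every $\alpha\ge5\varepsilon$.

### 1.1 Related work

**Fitted value iteration:** Least-squares value iteration can diverge (Tsitsiklis and Van Roy, 1996), while regression with nonnegative averaging weights is safe (Gordon, 1995). The orthogonal case of VPSS is of the second kind. We allow arbitrary features and adaptively collected data.

**Optimistic planning with LFA:** Later work has avoided our question. Wei et al. (2021) use a fixed point program for which they give no efficient solver. Min et al. (2022) modify the operator to force contraction in the linear mixture model. Moulin and Neu (2023) and Moulin et al. (2025) use regularized updates, which dispense with contraction. For linear SSP, Chen et al. (2022) efficiently obtain regret with leading term $\tilde O(\sqrt{d^3B_\star^2T_\star K})$, where $T_\star$ is the optimal hitting time. They use nonstationary policies to avoid the fixed point, and they leave stationary policies open. Our regret bounds are larger than theirs. We know of no earlier convergence or nontermination theorem for $\hat G$ with general features.

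**Techniques:** Lemma 1 combines self-normalized concentration (Abbasi-Yadkori et al., 2011), Vapnik–Chervonenkis symmetrization, and a coupling idea from smoothed online learning (Haghtalab et al., 2021). Claim 2 is close to the spanner argument of VPSS and to the total variation bound of Zhang et al. (2024). Lemma 2 is a small-gain argument in the sense of control theory. Using monotonicity in a parameter to show that most of its values are regular is in the spirit of Struwe's monotonicity trick.

## 2 Preliminaries

**SSP:** The state set $\mathcal S$ and action set $\mathcal A$ are finite, $A=|\mathcal A|$, and $s_{goal}$ is absorbing and free. Let $\mathcal Z=(\mathcal S\setminus\{s_{goal}\})\times\mathcal A$. A stationary policy is proper if it reaches the goal almost surely from every state. We write $J^\pi$ for its cost-to-go, $J^\star$ for the optimal one, and $B_\star=\max_sJ^\star(s)$. The regret $R(K)$ is the total cost of $K$ episodes minus the sum of $J^\star$ over their initial states, which are arbitrary. Both assumptions below are those of VPSS.

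**Assumption 1 (Basic properties).** Some policy is proper, and $c(z)\in[c_{min},1]$ on $\mathcal Z$, where $c_{min}>0$.

**Assumption 2 (Linearity).** For known $\phi(z)\in\mathbb R^d$ with $d\ge2$, we have $c(z)=\phi(z)^\top\theta$ and $P(s|z)=\phi(z)^\top\mu(s)$ on $\mathcal Z$. With $\mu h=\sum_sh(s)\mu(s)$, we have $\|\phi(z)\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\|\mu h\|_2\le\sqrt d\|h\|_\infty$. Also $\phi(s_{goal},\cdot)=0$.

We write $Ph(z)=\phi(z)^\top\mu h$. The notation $\tilde O$ hides logarithms, including $\log A$.

**The operator:** The data are pairs $z_\tau\in\mathcal Z$, chosen by any adaptive rule, and successors $s'_\tau\sim P(\cdot|z_\tau)$. At time $t$, with $\phi_\tau=\phi(z_\tau)$, set
$$\Lambda=I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top,\qquad b(z)=\|\phi(z)\|_{\Lambda^{-1}},\qquad \hat\mu h=\Lambda^{-1}\sum_{\tau\le t}\phi_\tau h(s'_\tau).$$
Let $\Pi$ denote clipping. For a multiplier $\alpha\ge0$ and a level $B>0$, define
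$$f_w(s)=\min_a\big(\phi(s,a)^\top w-\alpha b(s,a)\big),\qquad g_w=\Pi_{[0,B]}f_w,$$
$$\hat Gw=\Lambda^{-1}\sum_{\tau\le t}\phi_\tau\big(c(z_\tau)+g_w(s'_\tau)\big)=(I-\Lambda^{-1})\theta+\hat\mu g_w .$$
A vector $w$ is an *optimistic approximate fixed point* (OAFP) if $f_w\le J^\star$ and $\|\hat Gw-w\|_\Lambda\le\alpha$.

*Plain iteration* (Algorithm 2 of VPSS) computes $w_k=\hat G^k0$. It returns $w_{k-1}$ for the first $k\ge1$ such that $\|w_k-w_{k-1}\|_\Lambda\le\alpha$.

**The learner:** Algorithm 1 of VPSS plays a minimizing action for the $f_w$ of its latest update, starting from $w=0$ and $\alpha=0$. Its level $B_t$ starts at $c_{min}$ and doubles whenever $f_w(s'_t)$ exceeds it. It updates after the first step, between episodes, when $B_t$ doubles, and when $\det\Lambda$ has doubled since the previous update. An update at time $t$ requests an OAFP for $B=B_t$ and
$$\alpha_t=(B_t+1)\kappa_t\sqrt{\log(t(B_t+1)\kappa_t/\delta)},$$
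where the sequence $\kappa_t\ge1$ is prescribed.

We use their Theorem 1 in the following form. Suppose $B_\star\ge1$, $9d\le\kappa_t\le\Psi t^\lambda\log(t+1)$ with $\lambda\in[0,\frac12)$, and every request is met. Then, with probability at least $1-\delta$,
$$R(K)=\tilde O\Big(B_\star\sqrt d\,\Psi\,(B_\star K/c_{min})^{\frac12+\lambda}+\big(B_\star^2d\Psi^2/c_{min}^{1+2\lambda}\big)^{\frac1{1-2\lambda}}\Big).\tag{1}$$

## 3 Convergence

Let $\pi_w(s)$ be the first minimizer in $f_w(s)$, in a fixed order on $\mathcal A$. Call $s$ *active* at $w$ if $0<f_w(s)<B$. Away from breakpoints, the derivative of $g_w$ in direction $v$ is
$$h_{w,v}(s)=\mathbb 1(s\text{ active at }w)\,\phi(s,\pi_w(s))^\top v .$$
The usual concentration bounds control the regression error on $g_w$. Exact convergence also requires control of these derivatives, with no additive slack. For a sufficiently large absolute constant $C_0\ge1$, put
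$$\beta=\beta_t=C_0d\sqrt{\log(2dAt/\delta)},\qquad L=B+1,\qquad\varepsilon=\beta L .$$

**Lemma 1 (Concentration).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t,B,\alpha,w,v$,
$$\|\hat Gw-\theta-\mu g_w\|_\Lambda\le\varepsilon,\qquad\|(\hat\mu-\mu)h_{w,v}\|_\Lambda\le\beta\|h_{w,v}\|_\infty .$$

The proof is in Appendix D. By Cauchy–Schwarz, the first bound gives
$$|\phi(z)^\top\hat Gw-c(z)-Pg_w(z)|\le\varepsilon b(z)\quad\text{for all }z\in\mathcal Z.\tag{2}$$

**Definition 1 (Convergence).** $\hat G$ *converges at scale* $n$ if it has a unique fixed point $w^\circ$ and
$$\|\hat G^kw-w^\circ\|_\Lambda\le11\,tB\,2^{-k/n}\quad\text{for all }w\in\mathbb R^d,\ k\ge1 .$$

Let $n(\alpha)=\lceil\min\{2\sqrt t,\ 4\alpha/(\beta c_{min})\}\rceil$.

**Theorem 1 (General result).** Let Assumptions 1 and 2 hold. On $\mathcal E$, for every $t$ and $B$, there are at most
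$$1+2d\log_2\big(1+\sqrt{d(t+1)}\big)$$
intervals, each of length at most $51\varepsilon$, such that $\hat G$ converges at scale $n(\alpha)$ for every $\alpha\in[0,\infty)$ outside them.

The exceptional multipliers thus have total length $\tilde O(d^2L)$ on the whole half-line. At a nonexceptional multiplier of that order, the error bound halves every $\tilde O(dL/c_{min})$ iterations.

*Proof sketch.* The full proof is in Appendix B. The derivative of $\hat G^k$ follows a Markov chain that plays greedy actions and stops at inactive states. Regression error adds a relative perturbation $\beta b(z)$ at each step. We therefore need the expected sum of $b$ along this chain to be well below $1/\beta$.

Suppose the sum is larger. Raising $\alpha$ by $O(\varepsilon)$ would then lower the values along the chain by more than $B$. This forces a new set of states to be clipped to zero, and the probability of entering the zero set doubles for some pair $z$. These probabilities increase with $\alpha$ and lie in a $d$-dimensional space, so they can double only $O(d\log(dt))$ times. ∎

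A window needs a long stretch of play over which cost and bonus nearly cancel. If every policy has bounded cost, this cannot happen for large $\alpha$.

**Theorem 2 (All proper).** Let Assumptions 1 and 2 hold, let all stationary policies be proper, and put $C_\star=\max_{\pi,s}J^\pi(s)$. On $\mathcal E$, $\hat G$ converges at scale $n(\alpha)$ for every $\alpha\ge5\beta(C_\star+L)$.

## 4 Termination

Plain iteration can terminate inside an exceptional window, because its tolerance grows with $\alpha$. The next two theorems determine when this is guaranteed. Their proofs are in Appendix C.

**Theorem 3 (Above the threshold).** Let Assumptions 1 and 2 hold. On $\mathcal E$, if $\alpha\ge6dL\sqrt\beta\,t^{1/4}$, then plain iteration returns an OAFP within $t^{1/4}+2$ iterations.

*Proof sketch.* Exact value iteration from zero is monotone, so low rank bounds the sum of its increments by $O(dL)$. Lemma 1 preserves this bound for about $\alpha/(d\varepsilon)$ iterations of $\hat G$. Some increment is therefore $O(d^2L\varepsilon/\alpha)$. Termination follows once this is at most $\alpha/\sqrt t$. ∎

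**Theorem 4 (Below the threshold).** There is an SSP satisfying Assumptions 1 and 2, with nine states, two actions, $d=6$, $c_{min}=\frac12$ and $B_\star=\frac32$, that has the following property. Take any $\delta\in(0,1)$ and any prescribed $\kappa_t\ge1$ with $\kappa_t=o(t^{1/4}/\sqrt{\log t})$. Then there is a deterministic infinite sequence of initial states on which, with probability one, the learner makes a call to plain iteration that never returns.

*Proof sketch.* Two states have self-loops, whose transitions are estimated by extrapolation from about $n^2$ samples. When $\alpha\approx n/\sqrt{11}$, the bonuses cancel the loop costs, and the iterates are driven by sampling noise of size $1/n$. With constant probability this noise is an outward spiral, which clipping keeps in motion forever. Two other features, each sampled about $n^4$ times, make the motion visible to the stopping test. ∎

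**Remark 1 (Sharpness).** For $\kappa_t=\Psi t^\lambda$, plain iteration can hang at every $\lambda<\frac14$, however large $\Psi$ is. This includes $\kappa_t=9d$, the choice for which VPSS obtain $\sqrt K$ regret from an abstract oracle. As functions of $t$, the thresholds on $\alpha_t$ in Theorems 3 and 4 differ by a factor $(\log t)^{1/4}$.

## 5 Regret

Theorem 1 suggests letting each update choose its own multiplier.

> **Scanning oracle.** For $j=1,2,\dots$, set $\alpha=52j\varepsilon$ and run plain iteration for at most $1+\lceil n(\alpha)\log_2(22t)\rceil$ iterations. At the first termination, give the learner the returned vector and this value of $\alpha$.

**Corollary 1 (End-to-end bounds).** Let Assumptions 1 and 2 hold and $B_\star\ge1$. Each of the following holds with probability at least $1-2\delta$.

(a) With plain iteration and $\kappa_t=9d\sqrt{\beta_t}\,t^{1/4}$,
$$R(K)=\tilde O\big(d^2B_\star^{7/4}(K/c_{min})^{3/4}+d^8B_\star^4/c_{min}^3\big).$$

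(b) If all stationary policies are proper and $\bar C\ge C_\star$ is known, then with plain iteration and $\kappa_t=9(1+\bar C)\beta_t$,
$$R(K)=\tilde O\big(\bar C\sqrt{d^3B_\star^3K/c_{min}}+\bar C^2d^3B_\star^2/c_{min}\big).$$

(c) With the scanning oracle, each update applies $\hat G$ at most $\tilde O(d^2B_\star/c_{min})$ times, and
$$R(K)=\tilde O\big(\sqrt{d^5B_\star^3K/c_{min}}+d^5B_\star^2/c_{min}\big).$$

The proof is in Appendix D. One application of $\hat G$ takes time polynomial in $d,A,t$ and independent of $|\mathcal S|$.

## 6 Extensions

**Zero costs:** Theorem 1 remains true for $c_{min}=0$, with $n(\alpha)=\lceil2\sqrt t\rceil$. Its proof also makes no use of a proper policy.

**Discounted rewards:** Consider a linear MDP normalized as in Assumption 2, with no goal, rewards $r\in[0,1]$ and discount $\gamma$. The usual optimistic operator takes $B=1/(1-\gamma)$ and
$$g_w=\Pi_{[0,B]}\max_a(\phi^\top w+\alpha b),\qquad \hat Gw=\Lambda^{-1}\sum_\tau\phi_\tau\big(r(z_\tau)+\gamma g_w(s'_\tau)\big).$$
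With probability at least $1-\delta$, it converges at scale $\lceil6/(1-\gamma)\rceil$ for all $t$ and every $\alpha\ge5\varepsilon$. See Appendix B.4.

## 7 Conclusion

Bonuses and clipping stabilize least-squares value iteration, except in a few short windows of the multiplier. A prescribed schedule must grow like $t^{1/4}$ to terminate inside these windows, whereas a short search avoids them. The search costs a factor $d$ in the leading regret term, compared with the oracle bound of VPSS. We do not know whether the total window length $\tilde O(d\varepsilon)$ is optimal.

## A Proof preliminaries

Let $\mathcal L=\{\phi(\cdot)^\top v:v\in\mathbb R^d\}$, a space of functions on $\mathcal Z$ of dimension at most $d$. It contains every $Ph$, and in particular the constants. Note that $\beta\ge d\ge2$.

**Claim 1 (Simple facts).**

(i) $\|\sum_\tau\phi_\tau\xi_\tau\|_{\Lambda^{-1}}\le\|\xi\|_2$ for $\xi\in\mathbb R^t$. Hence $\|\hat\mu h\|_\Lambda\le\sqrt t\|h\|_\infty$.

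(ii) $b\ge b_0:=1/\sqrt{d(t+1)}$ on $\mathcal Z$.

(iii) If $w(u)$ is continuous and piecewise affine, so are $g_{w(u)}$ and $\hat Gw(u)$. Except at finitely many $u$, their derivatives are $h_{w,\dot w}$ and $\hat\mu h_{w,\dot w}$.

(iv) On $\mathcal E$, if $\alpha\ge\varepsilon$, every $w=\hat G^k0$ satisfies $f_w\le J^\star$.

*Proof.* (i) If $\Phi$ has rows $\phi_\tau^\top$, then $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$.

(ii) We have $1=\phi(z)^\top\mu\mathbf 1\le\sqrt d\|\phi(z)\|_2$ and $\Lambda\preceq(t+1)I$.

(iii) The path splits into finitely many pieces, on each of which all greedy actions and all clipping cases are constant.

(iv) We have $f_0\le0$. If $f_w\le J^\star$, then $g_w\le J^\star$, and (2) gives $f_{\hat Gw}\le\min_a(c+PJ^\star)=J^\star$. ∎

**Claim 2 (Sums of maxima).** If $q_1,\dots,q_m\in\mathcal L$ are nonnegative, then $\sum_j\|q_j\|_\infty\le d\|\sum_jq_j\|_\infty$.

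*Proof.* Let $z_j$ maximize $q_j$. The matrix $(q_j(z_i))_{i,j}$ has at most $d$ nonzero eigenvalues. Each is bounded in modulus by the largest row sum. The trace is the left side of the claim. ∎

**Claim 3 (Few doublings).** Let $r_1\le r_2\le\cdots$ belong to $\mathcal L$ and take values in $[b_0,1+b_0]$. At most $d\log_2(1+1/b_0)$ indices $i$ have $r_{i+1}(z)>2r_i(z)$ for some $z$.

*Proof.* The bodies $\mathcal K_i=\{q\in\mathcal L:|q|\le r_i\}$ increase, have positive finite volume in $\mathcal L$, and lie in $(1+1/b_0)\mathcal K_1$. Put $p=r_{i+1}-r_i$. Both $\mathcal K_i+p$ and $\mathcal K_i-p$ lie in $\mathcal K_{i+1}$. If $p(z)>r_i(z)$, the elements of the first are positive at $z$ and those of the second are negative at $z$. The volume then at least doubles. ∎

## B Proofs of Theorems 1 and 2

We work on $\mathcal E$ and fix $t$ and $B$.

### B.1 Backward runs

Consider an orbit $w_j=\hat G^jw_0$, and write $V_j=g_{w_j}$. A *run of length $k$* starts at any state $X_k$ and proceeds through $j=k,\dots,1$. If $X_j$ is inactive at $w_j$, the run stops. Otherwise it plays $z=(X_j,\pi_{w_j}(X_j))$ and draws $X_{j-1}\sim P(\cdot|z)$. Let $\Sigma[q]$ be the expected sum of $q(z)$ over the played pairs.

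At an active state, $V_j=f_{w_j}$. So (2) shows that each played pair satisfies
$$c(z)-(\alpha+\varepsilon)b(z)\le V_j(X_j)-PV_{j-1}(z)\le c(z)-(\alpha-\varepsilon)b(z).\tag{3}$$
In expectation, the middle terms telescope to a number in $[-B,B]$. Therefore
$$\Sigma[c]\le B+(\alpha+\varepsilon)\Sigma[b],\qquad(\alpha-\varepsilon)\Sigma[b]\le B+\Sigma[c].\tag{4}$$
Claim 1(ii) and $\beta\ge d$ also give
$$\Sigma[b]\le\tfrac1{4\beta}\quad\Longrightarrow\quad6\Sigma[1]\le\min\{2\sqrt t,\ 6\Sigma[c]/c_{min}\}.\tag{5}$$

**Lemma 2 (Small gain).** Let $\Omega\subset\mathbb R^d$ be convex, with $\hat G\Omega\subset\Omega$ and $\hat G^{n+1}\mathbb R^d\subset\Omega$. Suppose that, for every $w_0\in\Omega$, all runs of length at most $n$ satisfy $\Sigma[b]\le1/(4\beta)$ and $\Sigma[1]\le n/6$. Then $\hat G$ converges at scale $n$.

*Proof.* Let $w_0$ move along a segment in $\Omega$, and let $v_j$ and $h_j$ be the derivatives of $w_j$ and $V_j$. By Claim 1(iii), almost everywhere $h_j=h_{w_j,v_j}$ and $v_j=\hat\mu h_{j-1}$. Thus $h_j$ vanishes at inactive states. At an active state $s$ with greedy pair $z$, Lemma 1 gives
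$$|h_j(s)|\le P|h_{j-1}|(z)+\beta b(z)\|h_{j-1}\|_\infty .$$
Unrolling this along the run from $X_k=s$ yields, for $k\le n$,
$$|h_k(s)|\le\mathbb P(\text{all }k\text{ steps are played})\,\|h_0\|_\infty+\tfrac14\max_{j<k}\|h_j\|_\infty .$$
By induction, $\|h_k\|_\infty\le\frac43\|h_0\|_\infty$ for $k\le n$. For $k=n$, the probability is at most $\Sigma[1]/n\le\frac16$, so $\|h_n\|_\infty\le\frac12\|h_0\|_\infty$.

Since $\Omega$ is invariant, the argument can be restarted at $w_n,w_{2n},\dots$. Claim 1(i) and $\|h_0\|_\infty\le\|v_0\|_\Lambda$ then give
$$\|v_{j+1}\|_\Lambda\le\tfrac43\sqrt t\,2^{-\lfloor j/n\rfloor}\|v_0\|_\Lambda .$$

Now take any $w,w'\in\mathbb R^d$. The range of $\hat G$ has diameter at most $\sqrt tB$ in $\|\cdot\|_\Lambda$. Integrating over the segment from $\hat G^{n+1}w$ to $\hat G^{n+1}w'$ gives, for $k=j+n+2$,
$$\|\hat G^kw-\hat G^kw'\|_\Lambda\le\tfrac43tB\,2^{-\lfloor j/n\rfloor}\le11\,tB\,2^{-k/n}.$$
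For $1\le k\le n+1$, the final bound follows from the diameter alone. A fixed point exists by Brouwer's theorem, and the bound makes it unique. ∎

### B.2 Proof of Theorem 1

**The exceptional intervals:** For $\eta\ge0$, define the exact operator
$$\mathcal T_\eta V(s)=\Pi_{[0,B]}\min_a(c-\eta b+PV)(s,a),\qquad\mathcal T_\eta V(s_{goal})=0 .$$
It is nondecreasing in $V$ and nonincreasing in $\eta$. Its iterates from the constant function $B$ are nonincreasing. For $i\ge1$, set
$$\eta_i=50i\varepsilon,\quad n_i=n(\eta_i),\quad\bar V_i=\mathcal T_{\eta_i}^{n_i}B,\quad Z_i=\{s:\bar V_i(s)=0\},\quad r_i=P(Z_i|\cdot)+b_0 .$$
The sets $Z_i$ increase with $i$, and hence so do the functions $r_i\in\mathcal L$.

Call $i$ *good* if $r_{i+2}\le2r_i$ everywhere. Applying Claim 3 separately to odd and even indices shows that at most $2d\log_2(1+1/b_0)$ indices are not good. The exceptional intervals are $[0,51\varepsilon)$ and $[\eta_i+\varepsilon,\eta_i+51\varepsilon)$ for those indices.

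Any other $\alpha$ lies in $[\eta_i+\varepsilon,\eta_i+51\varepsilon)$ for a good $i$. We verify Lemma 2 with $n=n_i\le n(\alpha)$.

**An invariant region:** Let
$$\Omega=\{w:\phi^\top w\le c+P\bar V_i+\varepsilon b\text{ on }\mathcal Z\}.$$
This set is convex. For $w\in\Omega$, we have $g_w\le\mathcal T_{\eta_i}\bar V_i\le\bar V_i$, so $\hat Gw\in\Omega$ by (2). Along any orbit, (2) gives $V_j\le\mathcal T_{\eta_i}V_{j-1}$. Hence $V_n\le\bar V_i$ and $w_{n+1}\in\Omega$.

**Visits to the next zero set:** Consider a run of length at most $n$ with $w_0\in\Omega$. Every $V_j$ vanishes on $Z_i$, so the run stops upon entering $Z_i$. Thus $\Sigma[P(Z_i|\cdot)]\le1$. Let $N$ be the expected number of steps played from states in $Z_{i+2}$. Since $i$ is good,
$$N\le1+\Sigma[P(Z_{i+2}|\cdot)]\le1+2\Sigma[P(Z_i|\cdot)]+\Sigma[b_0]\le3+\Sigma[b].$$

**The sum of bonuses:** Put $W_j=\mathcal T_{\eta_{i+2}}^jB$ and $D_j=V_j-W_j\in[-B,B]$. For $j\le n$, we have $W_j\ge\bar V_{i+2}$. We claim that each played pair satisfies
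$$48\varepsilon b(z)\le D_j(X_j)-PD_{j-1}(z)+3L\,\mathbb 1(X_j\in Z_{i+2}).\tag{6}$$

- If $X_j\notin Z_{i+2}$, then $W_j(X_j)>0$, so $W_j(X_j)\le(c-\eta_{i+2}b+PW_{j-1})(z)$. Combine this with the first inequality of (3) and with $\eta_{i+2}-\alpha-\varepsilon\ge48\varepsilon$.
- If $X_j\in Z_{i+2}$, the second inequality of (3) gives $48\varepsilon b(z)\le(\alpha-\varepsilon)b(z)\le L$, while $D_j(X_j)-PD_{j-1}(z)\ge-2B$.

Summing (6) along the run gives $48\varepsilon\Sigma[b]\le2L+3L(3+\Sigma[b])$. Since $L\le\varepsilon$,
$$\Sigma[b]\le\frac{11L}{45\varepsilon}<\frac1{4\beta}.$$
By (4), $\Sigma[c]\le(\eta_i+56\varepsilon)/(4\beta)\le2\eta_i/(3\beta)$. Now (5) gives $6\Sigma[1]\le n_i$, and Lemma 2 applies. ∎

### B.3 Proof of Theorem 2

When all stationary policies are proper, the largest expected total cost over all policies is attained by a stationary one. This is the standard SSP theory applied to $-c$. Every run therefore has $\Sigma[c]\le C_\star\le\alpha/(5\beta)$. By (4),
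$$\Sigma[b]\le\frac{B+C_\star}{\alpha-\varepsilon}\le\frac1{4\beta}.$$
Apply (5) and Lemma 2 with $\Omega=\mathbb R^d$. ∎

### B.4 The discounted extension

We have $\max_a(\phi^\top w+\alpha b)=-f_{-w}$. The level sets of the new $g_w$ and of its derivatives therefore belong to the family $\mathcal U$ of Appendix D.1. So the derivative bound of Lemma 1 holds, as does (2) with $r$ and $\gamma P$ in place of $c$ and $P$.

Let runs also stop with probability $1-\gamma$ after each step. The proof of Lemma 2 is then unchanged. Each played pair satisfies
$$V_j(X_j)-\gamma PV_{j-1}(z)\ge(\alpha-\varepsilon)b(z).$$
For $\alpha\ge5\varepsilon$, this gives $\Sigma[b]\le B/(4\varepsilon)\le1/(4\beta)$. Also $\Sigma[1]\le1/(1-\gamma)$. Apply Lemma 2 with $\Omega=\mathbb R^d$. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Suppose first that $\alpha<8d\varepsilon$. The hypothesis then forces $t^{1/4}<\frac43\sqrt\beta$, and hence $\sqrt t\le\alpha$. By Claim 1(i), $\|\hat G0\|_\Lambda\le\sqrt t$. The iteration immediately returns $0$, which is an OAFP.

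Now let $\alpha\ge8d\varepsilon$. Optimism follows from Claim 1(iv). Put
$$\rho=2\varepsilon/\alpha,\qquad n=\lfloor1/(4d\rho)\rfloor\ge1,\qquad\mathcal Z_*=\{z\in\mathcal Z:b(z)\le2L/\alpha\}.$$
By (2), all iterates $w_k=\hat G^k0$ and their convex combinations satisfy $\phi^\top w\le L+\varepsilon b$. At such a vector, the greedy pair of any active state lies in $\mathcal Z_*$.

Write $v_k=w_k-w_{k-1}$ and $\Delta_k=g_{w_k}-g_{w_{k-1}}$. Let $m_k$ and $m_k^-$ be the maxima over $\mathcal Z_*$ of the absolute value and of the negative part of $\phi^\top v_k$. An empty maximum is zero. Integrating $h_{w,v_k}$ from $w_{k-1}$ to $w_k$ gives
$$\|\Delta_k\|_\infty\le m_k,\qquad\Delta_k\ge-m_k^-,\qquad\|(\hat\mu-\mu)\Delta_k\|_\Lambda\le\beta m_k .$$
Since $v_{k+1}=\hat\mu\Delta_k$, on $\mathcal Z_*$ we have
$$|\phi^\top v_{k+1}-P\Delta_k|\le\rho m_k,\qquad|\phi^\top v_1-c|\le\sqrt d\,b\le\rho .$$
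Consequently,
$$m_1\le1+\rho,\quad m_1^-\le\rho,\quad m_{k+1}\le\|P\Delta_k\|_\infty+\rho m_k,\quad m_{k+1}^-\le m_k^-+\rho m_k .$$

Let $M=1+\sum_{k\le n}m_k$, so that $m_k^-\le\rho M$ for $k\le n$. The functions $P\Delta_k+\rho M$, $k\le n$, are nonnegative, belong to $\mathcal L$, and sum to at most $B+n\rho M$. Claim 2 gives
$$\sum_{k\le n}\|P\Delta_k\|_\infty\le dB+(d+1)n\rho M .$$
Therefore $M\le2+dB+(d+2)n\rho M\le dL+M/2$, that is, $M\le2dL$.

Finally, $\|v_{k+1}\|_\Lambda\le\sqrt t\,m_k$. If the stopping test fails for $v_2,\dots,v_{j+1}$ with $j\le n$, it follows that $j<2dL\sqrt t/\alpha$. The hypothesis on $\alpha$ gives
$$n\ge\frac{\alpha}{16d\varepsilon}\ge\frac{2dL\sqrt t}{\alpha}.$$
So the test succeeds within $2+2dL\sqrt t/\alpha\le2+t^{1/4}$ iterations. ∎

### C.2 Proof of Theorem 4

We begin with the dynamics that the instance will reproduce. Let $H_0=\begin{pmatrix}1&-2\\2&1\end{pmatrix}$.

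**Claim 4 (A clipped spiral).** Suppose $n\ge3$, $u_0=(-1,-1)$ and
$$u_{k+1}=\Pi_{[-1,1]^2}\big(u_k+(H_0u_k+\xi_k)/n\big),\qquad\|\xi_k\|_2\le\tfrac1{10}.$$
Then $\|u_{k+1}-u_k\|_\infty\ge1/(2n)$ for all $k$.

*Proof.* If $\|u_k\|_2\ge1$, then $u_k^\top(H_0u_k+\xi_k)>0$, so the unclipped step increases the norm. If clipping takes effect, the result lies on the boundary of the square. Hence $\|u_k\|_2\ge1$ for all $k$.

Quarter-turns commute with $H_0$ and with clipping. We may thus assume $u_k=(p,q)$ with $p\ge|q|$, so that $p\ge1/\sqrt2$.

- If $q\le\frac45$, the second component of $H_0u_k+\xi_k$ is at least $p-\frac1{10}>\frac12$, and $q$ has room to rise by $1/(2n)$.
- If $q>\frac45$, the first component is at most $1-\frac85+\frac1{10}=-\frac12$, and $p$ has room to fall by $1/(2n)$. ∎

**The instance:** The states are $x_1,x_2,p_1,p_2,p_3,y_1,y_2,o$ and the goal. The six coordinates of $\mu$ are the unit masses at
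$$x_1,\ x_2,\ s_{goal},\ s_{goal},\ x_1,\ x_2,$$
and $\theta=(1,1,1,\frac12,1,1)$. The actions are *stay* and *exit*, with features
$$\phi(x_i,\text{stay})=e_i,\qquad\phi(x_i,\text{exit})=\phi(o,\cdot)=e_4,$$
$$\phi(y_i,\cdot)=e_{4+i},\qquad\phi(p_i,\cdot)=\tfrac14(e_i+e_1+e_2+e_3).$$
Both assumptions hold, with $c_{min}=\frac12$ and $B_\star=\frac32$.

The matrix $\Lambda$ consists of a $3\times3$ block and three scalars. The fourth coordinate of every iterate is below $\frac12$, so $f_w\le\frac12$ at every possible successor state. Thus $B_t=\frac12$ forever. In particular, $\alpha_t$ is deterministic, tends to infinity, and is $o(t^{1/4})$.

**The initial states:** Choose times $t_1<t_2<\cdots$ such that $n_j:=\sqrt{11}\,\alpha_{t_j}-\frac14$ satisfies $n_j\ge3$ and $n_j/t_{j-1}\to\infty$. Note that $n_j^4=o(t_j)$. Round $j$ has three stages, where $n=n_j$:

1. Start $N_i$ episodes from $p_i$, with $N_1=\lceil n^2+\frac{11}8n\rceil$, $N_2=\lceil n^2-\frac{11}8n\rceil$ and $N_3=\lceil n^2\rceil$.
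2. Start $\lceil100n^4\rceil$ episodes from each of $y_1$ and $y_2$.
3. Start $t_j$ episodes from $o$.

Let $F=(I+\mathbf 1\mathbf 1^\top)/4$ be the transition matrix from $(p_1,p_2,p_3)$ to $(x_1,x_2,s_{goal})$. Its inverse is $4I-\mathbf 1\mathbf 1^\top$. Draw all transitions out of the states $p_i$ in advance. Let $\hat F_j$ be their empirical matrix in round $j$, and let $H_j$ be the upper left $2\times2$ block of $n_jF^{-1}(\hat F_j-F)$.

The matrices $H_j$ are independent. By the multinomial central limit theorem, they converge in law to a Gaussian with full support on $\mathbb R^{2\times2}$. By the second Borel–Cantelli lemma, almost surely
$$\|H_j-H_0\|_2\le\tfrac1{40}\quad\text{for infinitely many }j.\tag{7}$$
Letting the failure probability in Lemma 1 tend to zero shows that, almost surely, (2) holds at all times with $\varepsilon_t=O(\sqrt{\log t})$. The implied constant is random. Fix an outcome with both properties, and suppose for a contradiction that every call returns.

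**The learner rarely stays:** Suppose it stays at $x_i$ using a vector $w$ returned at time $\tau$. Then $e_i^\top w-\alpha_\tau\|e_i\|_{\Lambda_\tau^{-1}}\le\frac12$. The stopping test and (2) imply
$$(2\alpha_\tau+\varepsilon_\tau)\|e_i\|_{\Lambda_\tau^{-1}}\ge\tfrac12.\tag{8}$$
For $0\prec\Lambda\preceq\Lambda'$, Lemma 12 of Abbasi-Yadkori et al. (2011) gives
$$\|x\|^2_{\Lambda^{-1}}\le\frac{\det\Lambda'}{\det\Lambda}\,\|x\|^2_{\Lambda'^{-1}}.$$
So after $N$ earlier stays at $x_i$, the determinant rule ensures $\|e_i\|^2_{\Lambda_\tau^{-1}}\le2/(N+1)$. By (8), the first $t$ steps contain only $o(\sqrt t)$ stays.

An episode has at most two other steps. Hence all episodes end, and the first $K$ of them take $O(K)$ steps. For large $j$, this has the following consequences.

- The earlier rounds contribute $O(t_{j-1})=o(n)$ samples.
- Stage 1 ends by time $O(n^2)$, with $o(n)$ stays in total.
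- Stage 2 ends by time $O(n^4)=o(t_j)$. It contains no stays, because the left side of (8) is $o(n)\cdot O(1/n)$.
- Each episode of stage 3 lasts one step, so a call is made at time $t_j$.

**The call at time $t_j$:** Let $D=\operatorname{diag}(N_1,N_2,N_3)$. The $3\times3$ block of $\Lambda$ is $FDF+o(n)$. For any $w$, let $v=(g_w(x_1),g_w(x_2))$ and $\bar v=(v,0)$. Uniformly in $w$, the first three coordinates of $\hat Gw$ are
$$(FDF+o(n))^{-1}\big(FD(\mathbf 1+\hat F_j\bar v)+o(n)\big)=\mathbf 1+F^{-1}\hat F_j\bar v+o(1/n).$$
Since $F^{-1}e_1=(3,-1,-1)$,
$$b(x_1,\text{stay})^2=\Big(\frac9{N_1}+\frac1{N_2}+\frac1{N_3}\Big)\big(1+o(1/n)\big)=\frac{11}{n^2}\Big(1-\frac1n+o(1/n)\Big).$$
The same holds at $x_2$ with $+1/n$ in place of $-1/n$. Since $\alpha=(n+\frac14)/\sqrt{11}$, the two bonuses are $1-\frac1{4n}$ and $1+\frac3{4n}$, up to $o(1/n)$. Also $H_0\mathbf 1=(-1,3)$. At $\hat Gw$, the optimistic values of staying are therefore
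$$v+\frac1n\Big(H_jv-\frac14H_0\mathbf 1\Big)+o(1/n).$$
The optimistic value of exiting is a number $M\le\frac12$ that does not depend on $w$. Because $e_4$ has been sampled at least $n^4$ times, $M=\frac12-o(1)$. The next value of $v$ is thus the last display clipped to $[0,M]^2$.

Let $v_k$ be the value of $v$ at $w_k=\hat G^k0$, and put $u_k=2v_k/M-\mathbf 1$. This sequence follows the recursion of Claim 4, with
$$\xi_k=(H_j-H_0)(u_k+\mathbf 1)+o(1).$$
For large $j$ satisfying (7), we have $\|\xi_k\|_2\le\frac1{10}$. Hence $\|v_{k+1}-v_k\|_\infty\ge1/(10n)$ for every $k$.

Coordinate $4+i$ of $w_{k+1}$ equals $(1+v_k(i))N'_i/(1+N'_i)$, where $N'_i\ge100n^4$ counts the visits to $y_i$. It follows that
$$\|w_{k+2}-w_{k+1}\|_\Lambda\ge\frac{10n^2-1}{10n}>\alpha\quad\text{for all }k\ge0,$$
and also $\|w_1-w_0\|_\Lambda\ge10n^2-1>\alpha$. This call never returns, a contradiction. ∎

## D Other proofs

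### D.1 Proof of Lemma 1

**Reduction to sets:** For $x\in\mathbb R^d$ and $Y\succeq0$, let $f(s)=\min_a(\phi(s,a)^\top x-\|\phi(s,a)\|_Y)$, with first minimizer $\pi(s)$. Let $\mathcal U$ consist of the sets
$$\{s:\ l<f(s)<u,\ \ \phi(s,\pi(s))^\top v>y\},$$
as $(x,Y,v,l,u,y)$ varies. It suffices to prove
$$\|(\hat\mu-\mu)\mathbb 1_U\|_\Lambda\le\beta/2\quad\text{for all }U\in\mathcal U.\tag{9}$$
Indeed, for $h=h_{w,v}$ we have
$$g_w=\int_0^B\mathbb 1(f_w>y)\,dy,\qquad h=\int_0^{\|h\|_\infty}\big(\mathbb 1(h>y)-\mathbb 1(-h>y)\big)dy,$$
and all these level sets belong to $\mathcal U$. The remaining term in the lemma is $\|\Lambda^{-1}\theta\|_\Lambda\le\sqrt d\le\beta$.

**Counting:** The membership of one state is decided by the signs of $O(A^2)$ expressions $\ell+\sqrt q-\sqrt p$, where $\ell,p,q$ are linear in the parameters and $p,q\ge0$. Each such sign is determined by the signs of
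$$\ell,\quad q,\quad\ell^2-q,\quad\ell^2+q-p,\quad(\ell^2+q-p)^2-4\ell^2q .$$
A list of $m$ polynomials of degree at most four in $D$ variables has at most $(Cm)^D$ sign vectors, for an absolute constant $C$ (Warren, 1968; Pollack and Roy, 1993). Here $D\le3d^2$. So $\mathcal U$ has at most $\Gamma$ traces on any $2n$ states, where $\log\Gamma=O(d^2\log(2nA))$.

**Coupling:** Fix $t$ and let $\delta'=\delta/(8t^2)$. If data collection stops early, continue it arbitrarily. Claim 2 gives $\sum_s\max_zP(s|z)\le d$. Hence some distribution $\nu$ satisfies $P(\cdot|z)\le d\nu$ for all $z$.

Generate the transitions by rejection sampling from an i.i.d. stream $X_1,X_2,\ldots\sim\nu$, accepting $X$ with probability $P(X|z)/(d\nu(X))$. Given the past, each proposal is accepted with probability $1/d$. Take $n=t\lceil d\log(t/\delta')\rceil$. Except with probability $\delta'$, the states $s'_1,\dots,s'_t$ form a subsequence of $X_1,\dots,X_n$.

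Draw an independent sample $X'_1,\dots,X'_n\sim\nu$. Call two sets in $\mathcal U$ *twins* if they agree on this sample. Put $k=\lceil\log_2(2\Gamma^2/\delta')\rceil\ge4$, and consider two bad events:

- $\mathcal B_1$: some twins disagree on at least $k$ of $X_1,\dots,X_n$.
- $\mathcal B_2$: some twins disagree on a set of $\nu$-measure at least $2k/n$.

Condition on the unordered pairs $\{X_i,X'_i\}$, whose orders are independent and uniform. Each of the at most $\Gamma^2$ pairs of traces causes $\mathcal B_1$ with probability at most $2^{-k}$. Thus $\mathbb P(\mathcal B_1)\le\delta'/2$. Given a second sample for which $\mathcal B_2$ holds, Chebyshev's inequality shows that $\mathcal B_1$ has probability at least $\frac12$. Thus $\mathbb P(\mathcal B_2)\le\delta'$.

**Concentration:** Let $\xi^U_\tau=\mathbb 1_U(s'_\tau)-P(U|z_\tau)$. Using only the second sample, choose a representative $U'$ of each twin class. The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) and a union bound show that, except with probability $\delta'$, every representative satisfies
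$$\Big\|\sum_\tau\phi_\tau\xi^{U'}_\tau\Big\|^2_{\Lambda^{-1}}\le d\log(t+1)+2\log(\Gamma/\delta').$$
Outside the failure events above, every $U$ and its representative satisfy
$$\|\xi^U-\xi^{U'}\|_2\le\sqrt k+\sqrt{td\cdot2k/n}\le3\sqrt k .$$
Finally, $(\hat\mu-\mu)\mathbb 1_U=\Lambda^{-1}\big(\sum_\tau\phi_\tau\xi^U_\tau-\mu\mathbb 1_U\big)$. By Claim 1(i), its $\Lambda$-norm is at most
$$\sqrt{d\log(t+1)+2\log(\Gamma/\delta')}+3\sqrt k+\sqrt d .$$
This proves (9) for large enough $C_0$. The total failure probability is at most $\sum_t4\delta/(8t^2)<\delta$. ∎

### D.2 Proof of Corollary 1

In (a) and (b), we have $\alpha_t\ge(B_t+1)\kappa_t$. On $\mathcal E$, every request is met: in (a) by Theorem 3, and in (b) by Theorem 2 and Claim 1(iv). Apply (1) with $(\lambda,\Psi)=(\frac14,\tilde O(d^{3/2}))$ and $(0,\tilde O(d\bar C))$, respectively.

For (c), each exceptional interval contains at most one scanned multiplier. At any other multiplier, Theorem 1 gives
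$$\|w_k-w_{k-1}\|_\Lambda\le22\,tB\,2^{-(k-1)/n(\alpha)}\le B\le\alpha$$
at the iteration limit. The scan therefore stops at some $j=\tilde O(d)$, and its output is an OAFP by Claim 1(iv). Optimism implies $B_t\le2B_\star$. Hence $\alpha=\tilde O(d^2B_\star)$, which gives the stated number of iterations.

The multiplier now depends on the data, so we repeat the regret argument of VPSS. Consider a step $t>1$ at state $s_t$, and let $w,\alpha,b$ come from the latest update. The stopping test and (2) give
$$c(z_t)\le f_w(s_t)-g_w(s'_t)+\big(g_w(s'_t)-Pg_w(z_t)\big)+3\alpha b(z_t).$$
We sum this over the first $T$ steps, for any finite $T$ that the learner reaches.

- If no update follows step $t<T$, then $s'_t=s_{t+1}$ and $f_w(s_{t+1})\le g_w(s_{t+1})$. Between updates, the first two terms thus telescope to at most $J^\star$ of the first state. Only $O(d\log(2T)+\log(B_\star/c_{min}))$ updates occur within episodes.
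- The bracketed terms are bounded martingale differences. With probability at least $1-\delta$, they sum to $\tilde O(B_\star\sqrt T)$ for all $T$, by Azuma's inequality and a union bound.
- The determinant rule gives $b(z_t)^2\le2\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}$. Also $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(T+1)$ (Abbasi-Yadkori et al., 2011, Lemma 11). So $\sum_tb(z_t)=\tilde O(\sqrt{dT})$.

Writing $s^k_1$ for the initial states, we obtain
$$c_{min}T\le\sum_{t\le T}c(z_t)\le\sum_{k\le K}J^\star(s_1^k)+\tilde O\big(d^{5/2}B_\star\sqrt T\big).$$
Every such $T$ is therefore $\tilde O(KB_\star/c_{min}+d^5B_\star^2/c_{min}^2)$, so all $K$ episodes end. Substituting the total number of steps into the last display proves (c). ∎
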